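# A SHORT PROOF OF THE HEAVY TAIL PHASE TRANSITION FOR ADAM: HÖLDER'S INEQUALITY AND ONE FAMILY OF HARD OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adam with $\beta_2=1-1/T$ and a tuned constant stepsize drives the expected average squared gradient to zero, uniformly over noise with a bounded $p$-th moment, exactly when $p>6/5$. We give a short proof of this recent theorem. For the upper bound, one application of Hölder's inequality replaces chord cancellation, and one moment estimate replaces the stopping time and concentration argument. For the lower bound, a single travel estimate on a single family of objectives covers every stepsize. The assumptions are unchanged, and both conclusions are slightly stronger than the original ones. A separate final appendix recovers the exact logarithmic factors, which were determined later.

## 1 INTRODUCTION

A standard model of heavy-tailed gradient noise bounds only a conditional moment of order $p\in(1,2]$ (Zhang et al., 2020). Anonymous (2026), called the *source paper* below, determined how coordinatewise Adam behaves in this model. Up to logarithms, its best guarantee over constant stepsizes is $\min\{1,T^{r_*(p)}\}$, where
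$$r_*(p)=\max\{3/p-5/2,\ 1/p-1\}.$$
The arXiv paper of the same title (Jin et al., 2026a) also determines the logarithms.

The difficulty in the upper bound is that one sample enters both Adam's numerator and its denominator. Both papers control the resulting bias by decomposing the noise into two-point laws and proving a secant inequality. They then stop the process, prove a high probability bound, remove the stopping, and integrate the tail. Each assembles its lower bound from at least four constructions, with separate ranges of stepsizes.

We show that a much shorter argument suffices.

- **Bias from Hölder's inequality.** The normalized gradient is bounded by one. Its second moment therefore controls the conjugate moment that Hölder's inequality requires. No decomposition or truncation of the noise is needed.
- **Upper bound.** We bound the largest gradient and the weighted gradient energy together in $L^r$, and close the estimate with Young's inequality. There is no stopping time and no auxiliary iterate.
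- **Lower bound.** Each hard objective is a hill followed by a long slope. One lemma converts the height of the hill into a lower bound at any stepsize. Two elementary oracles supply the required heights.

Section 5 identifies the ingredients taken from earlier work.

## 2 PROBLEM SETUP

We minimize $f:\mathbb R^d\to\mathbb R$ from a deterministic point $x_0$. At time $t$ the oracle returns $g_t=h_t+\xi_t$, where $h_t=\nabla f(x_t)$. Write $\mathbb E_t$ for expectation conditional on the history before this draw.

### 2.1 Adam and its parameters

Fix $T\ge2$, $\gamma>0$, $\beta=\beta_1\in[0,1)$, $v>0$ and $\epsilon\ge0$. Starting from $m_{-1}=0$ and $v_{-1}=v\mathbf 1$, Adam (Kingma & Ba, 2015) computes, for $0\le t<T$,
$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad v_t=\Big(1-\frac1T\Big)v_{t-1}+\frac{g_t^2}{T},\qquad x_{t+1}=x_t-\frac{\gamma\, m_t}{\sqrt{v_t}+\epsilon}.$$
This is the recursion analyzed in the source paper.

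**Notation.** Arithmetic, absolute values and inequalities on vectors are coordinatewise. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm of a real random variable. Sums over $t$ run over $0\le t<T$ unless stated otherwise.

### 2.2 Technical assumptions

**Assumption 1 (Finite gap).** $f_*=\inf f>-\infty$. We put $\Delta=f(x_0)-f_*$.

**Assumption 2 (Smoothness).** $\nabla f$ is $L$-Lipschitz, with $L>0$.

**Assumption 3 (Noise).** For some $p\in(1,2]$ and $\sigma\ge0$, almost surely $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^p\le\sigma^p$.

The law of $\xi_t$ may depend on the history, and its coordinates may be dependent. An *instance* is an objective and an oracle satisfying these assumptions, both fixed before the run.

**Performance measure.** We study $\mathcal R=\frac1T\sum_t\mathbb E\|h_t\|^2$.

## 3 MAIN RESULTS

Throughout, put
$$q=\frac p{p-1}\ge2,\qquad \eta=\gamma\sqrt T,\qquad \mu=\sigma T^{-1/q},\qquad \kappa=\mu^2\sqrt T=\sigma^2T^{2/p-3/2},\qquad \ell=\log(eT).$$

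### 3.1 The bias estimate

Let
$$D_t=\sqrt T(\sqrt{v_t}+\epsilon),\qquad u_t=g_t/D_t,\qquad w_t=m_t/D_t,$$
so that $x_{t+1}=x_t-\eta w_t$. For $t\ge0$ we compare $D_t$ with the predictable denominator obtained by deleting the current noise:
$$D_t=\sqrt{(T-1)v_{t-1}+g_t^2}+\epsilon\sqrt T,\qquad \bar D_t:=\sqrt{(T-1)v_{t-1}+h_t^2}+\epsilon\sqrt T.$$
These formulas give $|u_t|\le1$ and $|\bar D_t-D_t|\le|\xi_t|$.

**Lemma 1 (Normalization bias).** *In every coordinate,*
$$2h_t\,\mathbb E_tu_t\ \ge\ \frac{h_t^2}{\bar D_t}-\mu^2\,\mathbb E_t\frac{1+Tu_t^2}{\bar D_t}.$$

*Proof.* Fix a coordinate and drop the indices. We have $\bar Du=g+u(\bar D-D)$ and $\mathbb E_tg=h$. Hölder's inequality and $|u|^q\le u^2$ give
$$|\bar D\,\mathbb E_tu-h|\le\mathbb E_t|u\xi|\le\sigma(\mathbb E_tu^2)^{1/q}=:\delta.$$
Hence $2\bar Dh\,\mathbb E_tu\ge2h^2-2|h|\delta\ge h^2-\delta^2$. Finally, $\delta^2=\mu^2(T\,\mathbb E_tu^2)^{2/q}\le\mu^2(1+T\,\mathbb E_tu^2)$. ∎

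### 3.2 Upper bound

**Theorem 1 (Upper bound at every stepsize).** *There is $C=C(p,d,v,\beta)$ such that, for every $T\ge2$, every $\gamma>0$ and every instance,*
$$\mathcal R\le2\Big(\frac{\epsilon+\sqrt v}{\sqrt T}+\mu\Big)K+\frac{K^2}{T},\qquad K=C\Big(\frac\Delta\eta+\kappa+L\eta\Lambda^2\Big),\tag{1}$$
*where $\Lambda=\log\big(eT(2+L\Delta+\sigma^2)(1+L\eta)^2\big)$.*

The source paper uses $\rho_T=1+\sigma^2T^{(2/p-3/2)_+}\ge\kappa$. Since
$$K\le C(1+L\Delta)\Big(\rho_T+L\eta+\frac1{L\eta}\Big)\Lambda^2,$$
(1) implies its Theorem 1 and the explicit form in its Theorem 4, with the same dependence of the constant.

**Proposition 2 (Choice of stepsize).** *Fix all parameters other than $T$ and $\gamma$. Uniformly over instances, $\gamma=1/(L\sqrt T)$ gives*
$$\mathcal R=O\big(\ell^2T^{1/p-1}+T^{3/p-5/2}\big),$$
*and $\gamma=1/(LT^{3/2})$ gives $\mathcal R=O(1)$. The better choice gives $O(\min\{1,\ell^2T^{r_*(p)}\})$.*

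Appendices A–C prove both statements.

### 3.3 Lower bound

**Theorem 3 (Lower bound at every stepsize).** *Let $L=1$, $\sigma>0$ and $d\ge1$. There are $c,T_0>0$, depending only on $(p,v,\epsilon,\beta,\sigma)$, such that for all $T\ge T_0$ and $\gamma>0$, some instance with $\Delta=1$ satisfies*
$$\mathcal R\ge c\min\Big\{1,\ \mu\Big(\frac1\eta+\kappa+\eta\Big)\Big\}.\tag{2}$$

The proof is in Appendix D.

**Comparison of the bounds.** The three terms of $K$ reappear in (2). We have $\mu/\eta\ge\sigma/(\gamma T)$, $\eta+1/\eta\ge2$ and $\mu(2+\kappa)\asymp T^{r_*(p)}$. Thus (2) gives
$$\mathcal R=\Omega\Big(\max\Big\{\min\Big\{1,\frac1{\gamma T}\Big\},\ \min\{1,T^{r_*(p)}\}\Big\}\Big).$$
This contains Theorem 3 of the source paper, with a constant in place of $1/\ell$ for $p\le6/5$. Together with Proposition 2, it proves the phase transition.

The same tools give the exact rates of Jin et al. (2026a).

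**Theorem 4 (Exact rates).** *For $L=\Delta=1$ and fixed $\sigma>0$,*
$$\inf_{\gamma>0}\ \sup_{\text{instances}}\mathcal R\asymp\begin{cases}1,&1<p\le6/5,\\ T^{3/p-5/2},&6/5<p<4/3,\\ \sqrt\ell\,T^{1/p-1},&4/3\le p<2,\\ T^{-1/2},&p=2.\end{cases}$$

The first two cases already follow from Proposition 2 and Theorem 3. Appendix E proves the other two and is not used elsewhere.

## 4 PROOF SKETCH

### 4.1 Upper bound

**Step 1: Telescope.** The errors in Lemma 1 sum to order $\kappa$, and $\sum_t\|u_t\|^2$ is logarithmic (Appendix A).

**Step 2: Sum by parts.** This replaces $w_t$ by $u_t$ in the descent inequality (Appendix B).

**Step 3: Take moments.** Descent controls the square of $G=\max_t\|h_t\|$, while the momentum and martingale errors are linear in $G$. They can therefore be absorbed. Hölder's inequality then removes the weights from the energy (Appendix C).

### 4.2 Lower bound

**Step 1: Slow the descent.** On a slope of steepness $a$, suitable noise limits the expected travel to order $\eta a/\mu$. After a hill of height $H$, the slope can have length about $(1+H)/a$. So the iterate stays on it for $a^2\asymp\min\{1,\mu(1+H)/\eta\}$.

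**Step 2: Choose the hill.** A steady push climbs to height of order $\eta\kappa$. A single jump clears height of order $\eta^2$. Starting on the slope corresponds to $H=0$.

## 5 RELATED WORK

The rates proved here are due to the source paper and Jin et al. (2026a). Our contribution is the shorter argument. Descriptions of the latter paper's proof refer to its Sections 3 and 4.

Predictable denominators and logarithmic telescoping are standard (Ward et al., 2019; Défossez et al., 2022). Liu (2026) treats heavy-tailed AdaGrad using a proxy with a free additive constant, and $\bar D_t$ corresponds to the constant zero. His coordinatewise result concerns the unsquared gradient norm and vanishes for $p>4/3$. The closest estimate to Lemma 1 that we know is equation (16) of Jiang (2027). It applies Hölder's inequality with a bounded second factor to the bias of AdaGrad-Norm at zero gradient, under i.i.d. noise. Bounding the largest objective value in terms of itself is familiar from high probability analyses such as Attia & Koren (2023). The removal of the weights in Appendix C.2 follows the source paper.

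Yu et al. (2026) use Adam's memory of outliers to slow it on a slope. The uphill push comes from the source paper. Jin et al. (2026a) follow that push by a slope, on which they apply symmetric shocks of size about $j^{1/p}$ with probability about $1/j$. Lemma 3 is a one-sided version of this device, which makes the trajectory monotone. We use it at all stepsizes, so no quadratic occupation estimate or gap completion is needed. A single jump onto a slope appears in Jin et al. (2026b). The idea of a staircase in Appendix E.2 is from Jin et al. (2026a), though our version needs no pauses for momentum to decay.

## 6 CONCLUSION

Both bounds are governed by $\Delta/\eta+\kappa+L\eta$. Its terms represent the initial gap, the height gained through bias, and the height gained in one step, each divided by $\eta$. Only $\kappa$ is unaffected by the stepsize. Its contribution $\mu\kappa=\sigma^3T^{3/p-5/2}$ vanishes exactly when $p>6/5$.

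## REPRODUCIBILITY STATEMENT

Section 3.1 and the appendices contain complete proofs. Beyond elementary facts, they use only the two classical martingale inequalities stated in (3).

## REFERENCES

Anonymous. The heavy tail behavior of Adam: Sharp rates and a phase transition at $p=6/5$. Submission to ICLR 2027, 2026.

A. Attia and T. Koren. SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. *ICML*, 2023.

D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42, 1973.

A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.

W. Jiang. When does AdaGrad-Norm converge under heavy-tailed noise? arXiv:2612.48379, 2027.

R. Jin, H. Zhou, X. Bai, and Z. Wang. The heavy tail behavior of Adam: Sharp rates and a phase transition at $p=6/5$. arXiv:2612.33258, 2026a.

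R. Jin, D. Cheng, L. Chen, J. Luo, H. Zhou, and Y. Zhang. Adam under generalized smoothness with second-moment-type stochastic gradients. arXiv:2609.37787, 2026b.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

Z. Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. *ICML*, 2026. arXiv:2605.18694.

R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *ICML*, 2019.

D. Yu, H. Tao, Y. Wan, L. Luo, and L. Zhang. Open problem: Is AdamW effective under heavy-tailed noise? arXiv:2606.23676, 2026.

J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. J. Reddi, S. Kumar, and S. Sra. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

## A NOTATION AND PATHWISE BOUNDS

In Appendices A–C, $C$ depends only on $(p,d,v,\beta)$ and on the moment order $r\in[2,\infty)$.

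We use the Burkholder–Davis–Gundy inequality and its companion for conditional expectations (Burkholder, 1973). For real martingale differences $z_t$ and nonnegative random variables $y_t$,
$$\Big\|\max_{n\le T}\Big|\sum_{t<n}z_t\Big|\Big\|_r\le C_r\Big\|\Big(\sum_tz_t^2\Big)^{1/2}\Big\|_r,\qquad \Big\|\sum_t\mathbb E_ty_t\Big\|_r\le C_r\Big\|\sum_ty_t\Big\|_r,\tag{3}$$
where $C_r$ depends only on $r$.

Define
$$G=\max_{t<T}\|h_t\|,\qquad A=\sum_{t,i}\frac{h_{t,i}^2}{\bar D_{t,i}},\qquad S=\sum_t\|u_t\|^2,\qquad N=\Big(\sum_t\|\xi_t\|^2\Big)^{1/2}.$$
Since $p\le2$, we have $N^p\le\sum_t\|\xi_t\|^p$, and so $\|N\|_p\le\sigma T^{1/p}=\mu T$.

**Denominators and steps.** Let $s_t=(Tv+\sum_{k=0}^tg_k^2)^{1/2}$ for $t\ge-1$. Unrolling $v_t$ and using $(1-1/T)^T\ge1/4$ gives, for $0\le t<T$,
$$D_t\ge s_t/2,\qquad \bar D_t\ge s_{t-1}/2,\qquad D_t\ge D_k/2\quad(-1\le k\le t).\tag{4}$$
Unrolling $m_t$, and then applying Jensen's inequality, gives
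$$|w_t|\le2(1-\beta)\sum_{k=0}^t\beta^{t-k}|u_k|\le2,\qquad \sum_t\|w_t\|^2\le4S.\tag{5}$$
The descent inequality at $x-\nabla f(x)/L$ yields $\|\nabla f(x)\|^2\le2L(f(x)-f_*)$. Also, each step has length at most $2\eta\sqrt d$. Therefore
$$G^2\le2L\max_{n<T}(f(x_n)-f_*),\qquad G\le\sqrt{2L\Delta}+2L\eta T\sqrt d.\tag{6}$$
In particular, $G$, $A$ and $S$ are bounded random variables.

**Two telescoping sums.** By (4),
$$u_t^2\le4(1-s_{t-1}^2/s_t^2)\le8(1-s_{t-1}/s_t).$$
Hence $u_t^2/\bar D_t\le16(1/s_{t-1}-1/s_t)$. Together with $\bar D_t\ge\sqrt{Tv}/2$, this gives
$$\mu^2\sum_t\frac{1+Tu_t^2}{\bar D_t}\le\frac{18\kappa}{\sqrt v}.\tag{7}$$

The same bound gives $u_t^2\le8\log(s_t/s_{t-1})$. Since $s_{T-1}\le\sqrt{Tv}+\sqrt T\,G+N$,
$$S\le8d\log Y,\qquad Y=1+\frac{G+N/\sqrt T}{\sqrt v}.$$
Now $0\le\log Y\le\log\mathbb EY+r(Y/\mathbb EY)^{1/r}$, and the last term has $L^r$ norm $r$. With (6), we obtain
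$$\|S\|_r\le C\log\big(e+\mathbb EG+\mu\sqrt T\big)\le C\Lambda.\tag{8}$$

## B MOMENTUM REDUCTION

Put $e_t=w_{t-1}(D_{t-1}-D_t)/D_t$ and $V=\sum_t\|e_t\|$.

**Lemma 2 (Pathwise descent).** *We have $V\le2S+4\sqrt d$, and for $0\le n\le T$,*
$$\frac{f(x_n)-f_*}{\eta}+\sum_{t<n}\langle h_t,u_t\rangle\le\frac\Delta\eta+C\big(L\eta S+G(1+V)\big).$$

*Proof.* The recursion for $v_t$ gives $-D_{t-1}/T\le D_t-D_{t-1}\le g_t^2/\sqrt{Tv_t}$. By (4),
$$|e_t|\le|w_{t-1}|\Big(\frac{g_t^2}{D_t\sqrt{Tv_t}}+\frac2T\Big)\le|w_{t-1}|\Big(|u_t|+\frac2T\Big).\tag{9}$$
Cauchy–Schwarz and (5) give the bound on $V$.

The second claim is trivial for $n=0$. For $n\ge1$, smoothness and (5) give
$$\frac{f(x_n)-f_*}{\eta}+\sum_{t<n}\langle h_t,w_t\rangle\le\frac\Delta\eta+2L\eta S.$$
Dividing $g_t-m_t=\frac\beta{1-\beta}(m_t-m_{t-1})$ by $D_t$ yields
$$u_t-w_t=\frac\beta{1-\beta}(w_t-w_{t-1}-e_t).$$
Now $\sum_t|\langle h_t,e_t\rangle|\le GV$. Since $w_{-1}=0$ and $\|h_{t+1}-h_t\|\le L\eta\|w_t\|$, summation by parts gives
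$$\sum_{t<n}\langle h_t,w_t-w_{t-1}\rangle=\langle h_{n-1},w_{n-1}\rangle+\sum_{t<n-1}\langle h_t-h_{t+1},w_t\rangle\le2\sqrt d\,G+4L\eta S.$$
Combining these estimates proves the lemma. ∎

## C PROOF OF THE UPPER BOUND

### C.1 Moments of the energy

**Proposition 5.** *For $r\ge2$, let $\Gamma_r=1+\|V\|_{2r}+\|S\|_r^{1/2}$. Then*
$$\frac{\|G\|_{2r}^2}{L\eta}+\|A\|_r\le C\Big(\frac\Delta\eta+\kappa+L\eta\,\Gamma_r^2\Big).$$

*Proof.* Put
$$B=\mu^2\sum_{t,i}\mathbb E_t\frac{1+Tu_{t,i}^2}{\bar D_{t,i}},\qquad M=\max_{n\le T}\Big|\sum_{t<n}\langle h_t,u_t-\mathbb E_tu_t\rangle\Big|.$$
Lemmas 1 and 2 give, for every $n\le T$,
$$\frac{f(x_n)-f_*}{\eta}+\frac12\sum_{t<n}\sum_i\frac{h_{t,i}^2}{\bar D_{t,i}}\le\frac\Delta\eta+\frac B2+M+C\big(L\eta S+G(1+V)\big).$$
Both terms on the left are nonnegative, and the right side does not depend on $n$. By (6), each of $G^2/(L\eta)$ and $A$ is at most twice the right side.

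By (3) and (7), $\|B\|_r\le C\kappa$. The squared increments of the martingale defining $M$ sum to at most $2G^2(S+\sum_t\mathbb E_t\|u_t\|^2)$. Both parts of (3), with Cauchy–Schwarz, therefore give
$$\|M\|_r\le C\|G\|_{2r}\|S\|_r^{1/2}.$$
Taking $L^r$ norms, we find
$$\frac{\|G\|_{2r}^2}{L\eta}+\|A\|_r\le C\Big(\frac\Delta\eta+\kappa+L\eta\Gamma_r^2\Big)+C\Gamma_r\|G\|_{2r}.$$
The last term is at most $\|G\|_{2r}^2/(2L\eta)+C^2L\eta\Gamma_r^2/2$. Since $\|G\|_{2r}$ is finite, its contribution can be moved to the left. ∎

### C.2 Removing the weights

*Proof of Theorem 1.* Let $X=\sum_t\|h_t\|^2$ and $U=\sqrt T(\epsilon+\sqrt v)+N$. The triangle inequality gives
$$\bar D_{t,i}\le\sqrt T(\epsilon+\sqrt v)+\Big(\sum_{k<t}g_{k,i}^2+h_{t,i}^2\Big)^{1/2}\le U+\sqrt X.$$
Thus $X\le A(U+\sqrt X)\le AU+A^2/2+X/2$, so $X\le2AU+A^2$. By Hölder's inequality, $\|N\|_p\le\mu T$ and $q\ge2$,
$$\mathcal R\le2\Big(\frac{\epsilon+\sqrt v}{\sqrt T}+\mu\Big)\|A\|_q+\frac{\|A\|_q^2}{T}.\tag{10}$$
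Lemma 2 and (8) give $\Gamma_q\le C\Lambda$. Proposition 5 then gives $\|A\|_q\le K$. ∎

*Proof of Proposition 2.* If $L\eta=1$, then $K=O(\ell^2+\kappa)=O(\sqrt T)$. Hence (1) is $O(T^{1/p-1}(\ell^2+\kappa))$. If $L\eta=1/T$, then (6) gives $G\le\sqrt{2L\Delta}+2\sqrt d$. ∎

## D PROOF OF THE LOWER BOUND

We may take $x_0=0$ by translation, and $d=1$ by using only the first coordinate. We may also assume $\sigma\le1$. Indeed, lowering $\sigma$ to $1$ shrinks the class of oracles and changes (2) by a constant factor. Constants now depend only on $(p,v,\epsilon,\beta,\sigma)$.

Let $\zeta_j=1-jb_j$, where $b_j$ is Bernoulli with mean $1/j$. Then $\mathbb E\zeta_j=0$ and $\|\zeta_j\|_p\le1+j^{1/q}\le2j^{1/q}$. So a fresh draw of $\alpha\zeta_j$ satisfies Assumption 3 whenever
$$|\alpha|\le\tfrac\sigma2\,j^{-1/q}.\tag{11}$$

### D.1 The objective

A *hill* is a pair $(\phi,R)$, where $R\ge1$ and $\phi:\mathbb R\to[0,\infty)$ is $1$-Lipschitz and vanishes outside $[0,R/2]$. We also allow the *trivial hill* $\phi=0$, $R=0$. The *height* of a hill is $H=\int\phi$.

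For $0<a\le1/2$, define $f$ up to an additive constant by
$$f'(x)=\phi(x)-\big(a-\operatorname{dist}(x,I)\big)_+,\qquad I=[R,R+W],\tag{12}$$
where $W$ is chosen so that $\int_0^\infty f'=-1$. Then $aW+a^2\ge1+H$, so
$$W\ge\frac{1+H}{2a}.$$
The two terms in (12) are nonzero on disjoint intervals. Hence $f'$ is $1$-Lipschitz, and $f'=-a$ on $I$. Moreover, $f\ge f(0)$ on $(-\infty,R/2]$, after which $f$ decreases to $f(0)-1$. Thus $\Delta=1$.

Let $\tau=\min\{t:x_t\ge R\}$. Call the hill *climbable* if, for each $a\in(0,1/2]$, some oracle satisfying Assumption 3 gives $\mathbb P(\tau\le T/2)\ge1/8$. The trivial hill is climbable, with $\tau=0$.

### D.2 Staying on the slope

**Lemma 3 (From height to a lower bound).** *There are $c,T_0>0$ with the following property. If $T\ge T_0$ and a climbable hill satisfies $Q:=(1+H)/\eta\ge1/\ell$, then some instance with $\Delta=1$ has $\mathcal R\ge c\min\{1,\mu Q\}$.*

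*Proof.* Take $a^2=c_1\min\{1,\mu Q\}$, with $c_1\le1/4$ fixed below. Use the climbing oracle before time $\tau$. At time $\tau+j-1$, for $j\ge1$, use the independent noise
$$\alpha_j\zeta_j,\qquad \alpha_j=\min\{a,\tfrac\sigma2j^{-1/q}\}.$$
This rule is predictable and satisfies (11).

Condition on the history before the draw at $\tau$, and suppose $\tau\le T/2$. Consider the run in which $f'$ is replaced by $-a$ from time $\tau$ on. It agrees with the true run as long as it stays in $I$. In this run,
$$g_{\tau+j-1}=-(a-\alpha_j)-j\alpha_jb_j\le0.$$
Also $m_{\tau-1}\le0$, because either $\tau=0$ or the last step was to the right. So the iterates are nondecreasing from $x_\tau\in[R,R+2\eta]$. By (5) and $|u_k|\le1$,
$$0\le x_T-R\le C\eta\Big(1+\sum_{t=\tau}^{T-1}|u_t|\Big).$$

Let $J_n=\max\{j\le n:b_j=1\}$, which exists because $b_1=1$. As in reservoir sampling, $J_n$ is uniform on $\{1,\dots,n\}$:
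$$\mathbb P(J_n=j)=\frac1j\prod_{k=j+1}^n\Big(1-\frac1k\Big)=\frac1n.$$
At time $t=\tau+n-1<T$, (4) gives $D_t\ge J_n\alpha_{J_n}/2$. If $b_n=0$ then $|g_t|\le a$, and otherwise we use $|u_t|\le1$. Hence
$$\mathbb E|u_t|\le\frac1n+\frac1n\sum_{j\le n}\frac{2a}{j\alpha_j}\le\frac1n+\frac1n\sum_{j\le n}\Big(\frac2j+\frac{4a}{\sigma j^{1/p}}\Big)\le C\Big(\frac\ell n+\frac a{\sigma n^{1/p}}\Big).$$
Summing over $n$ gives $\mathbb E(x_T-R)\le C_1\eta(\ell^2+a/\mu)$, where $C_1\ge1$ does not depend on $c_1$.

Set $c_1=1/(8C_1)$. Since $\mu$ decays polynomially, $a/\mu\ge\sqrt{c_1/(\mu\ell)}\ge\ell^2$ for large $T$. Using $a^2\le c_1\mu Q$, we get
$$\mathbb E(x_T-R)\le\frac{2C_1\eta a}{\mu}\le\frac{1+H}{4a}\le\frac W2.$$
By Markov's inequality and monotonicity, $x_\tau,\dots,x_T$ all lie in $I$ with conditional probability at least $1/2$. So with probability at least $1/16$, the true run has $h_t^2=a^2$ for at least $T/2$ values of $t<T$. Thus $\mathcal R\ge a^2/32$. ∎

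### D.3 Climbing the hill

*Proof of Theorem 3.* Put $\theta=(1-\beta)/(\epsilon+\sqrt{v+1})$. If $m_{t-1}\le0$, $g_t\le0$ and $v_t\le v+1$, then
$$x_{t+1}-x_t\ge\theta\gamma|g_t|.\tag{13}$$
For $R\ge1$ and $0<\nu\le R/4$, the trapezoid $\phi(x)=(\min\{\nu,x,R/2-x\})_+$ is a hill of height $\nu(R/2-\nu)\ge\nu R/4$. Each of the following choices is climbable whenever $R\ge1$.

*A steady push: $R=\theta\gamma\mu T/12$ and $\nu=\mu/4$.* Use independent copies of $-\frac\mu2\zeta_T$, which satisfy (11). With probability at least $1/2$, the first $\lfloor T/2\rfloor$ draws all equal $-\mu/2$. During these steps $-1\le g_t\le-\mu/4$, so (13) applies. Since $\lfloor T/2\rfloor\ge T/3$, they cover distance at least $R$.

*A single jump: $R=\theta\sigma\eta$ and $\nu=R/4$.* Use independent noise equal to $\pm\sigma\sqrt T$ with probability $1/(2T)$ each, and zero otherwise. It is centered with variance $\sigma^2$, so Assumption 3 holds. Since $f'(0)=0$, the iterate and momentum remain zero until the first nonzero draw. With probability at least $(1-e^{-1/3})/2>1/8$, this draw is negative and is among the first $\lfloor T/2\rfloor$. By (13), it moves the iterate by at least $R$.

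If $R<1$ in either case, then $\nu R/4<1$ and we use the trivial hill instead. Consequently some climbable hill has
$$1+H\ge\max\Big\{1,\ \frac{\theta\eta\kappa}{192},\ \frac{\theta^2\sigma^2\eta^2}{16}\Big\}.$$
For this hill, $Q\ge c(1/\eta+\kappa+\eta)\ge2c$, which exceeds $1/\ell$ for large $T$. Lemma 3 gives (2). ∎

*Remark.* The formal lower bound in the source paper (its Theorem 8) also lists two explicit terms valid for $\sigma=0$. We recall its noiseless examples for completeness. The objective $(x-\sqrt2)^2/2$ gives $\mathcal R\ge2/T$. For the other term, use (12) with the trivial hill, where any $a\le1$ is allowed, and take
$$a^2=\min\Big\{1,\frac{\epsilon+\sqrt v/2}{2\gamma T}\Big\}.$$
The iterate moves right by at most $\gamma aT/(\epsilon+\sqrt v/2)\le1/(2a)\le1/a-a/2=W$. Hence $\mathcal R=a^2$.

## E EXACT LOGARITHMIC FACTORS

This appendix completes Theorem 4. Let $L=\Delta=1$ and $p\ge4/3$, so that $\kappa\le\sigma^2$. Implied constants may depend on all fixed parameters.

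### E.1 Upper bounds

**The case $p=2$.** Take $\eta=1$. Here $\mu\sqrt T=\sigma$, so Lemma 2, (8) and Proposition 5 give
$$\|G\|_4^2+\|A\|_2=O\big(\log^2(e+\|G\|_4)\big).$$
This forces $\|G\|_4=O(1)$ and then $\|A\|_2=O(1)$. By (10), $\mathcal R=O(T^{-1/2})$, which matches Theorem 3.

**The case $4/3\le p<2$.** Take $\eta=\ell^{-1/2}$. The same three results show that $\|S\|_r$ and $\|G\|_r$ are $O(\ell)$ for each fixed $r$. We now improve the bound on $V$. Put
$$y_t=\sum_i|w_{t-1,i}|\frac{g_{t,i}^2}{Tv_{t,i}}\in[0,2d],\qquad Z=\sum_ty_t,\qquad \bar Z=\sum_t\mathbb E_ty_t.$$
By (9), $V\le Z+4\sqrt d$. Also
$$\frac{g_t^2}{Tv_t}\le\min\Big\{1,\frac{4g_t^2}{Tv}\Big\}\le\Big(\frac{2|g_t|}{\sqrt{Tv}}\Big)^p,\qquad \sum_{t,i}|w_{t-1,i}|\le2\sqrt{dTS}.$$
Hence $\bar Z\le CT^{(1-p)/2}(G+\sigma)^p\sqrt S$, which tends to zero in $L^{2q}$. Since $\sum_t(y_t-\mathbb E_ty_t)^2\le2d(Z+\bar Z)$, (3) gives
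$$\|Z\|_{2q}\le\|\bar Z\|_{2q}+C\|Z+\bar Z\|_{2q}^{1/2}.$$
Therefore $\|V\|_{2q}=O(1)$ and $\Gamma_q^2=O(\ell)$. Proposition 5 gives $\|A\|_q=O(\sqrt\ell)$, and (10) gives $\mathcal R=O(\sqrt\ell\,T^{1/p-1})$.

### E.2 A staircase

Let $4/3\le p<2$, let $T$ be large, and keep the conventions of Appendix D. Theorem 3 already gives $\mathcal R\ge c\mu\sqrt\ell$ unless $\ell^{-1/2}\le\eta\le\ell^{1/2}$. In that range, by Lemma 3, it suffices to find a climbable hill with $H\ge c\eta^2\ell$. Set
$$n=\Big\lfloor\frac12\Big(\frac1p-\frac12\Big)\log_2T\Big\rfloor,\qquad \nu=\frac{(1-\beta)\eta}{60},\qquad R=6n\nu,\qquad P_j=2^j\ell\sqrt T,$$
$$\phi(x)=\big(\nu-\operatorname{dist}(x,\{\nu,4\nu,\dots,(3n-2)\nu\})\big)_+.$$
Then $R\ge1$, and this hill has height $n\nu^2\asymp\eta^2\ell$. We have $f'\le0$ on every *tread* $[(3k-1)\nu,3k\nu]$, $k\in\mathbb Z$.

**The oracle.** When $j-1<n$ nonzero draws have occurred, let the noise be $-P_j$ with probability $6n/T$, $6nP_j$ with probability $1/T$, and zero otherwise. After $n$ nonzero draws, use zero noise. This noise is centered. Its $p$-th moment is at most $2(6nP_n)^p/T$, which tends to zero by the choice of $n$.

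All $n$ nonzero draws are negative with probability at least $5/6$. The expected number of draws needed to see them is at most $T/6$. So with probability at least $1/2$, they are all negative and occur within the first $T/2$ draws. We work on this event, where $g_t\le\phi(x_t)\le\nu$ and hence $m_t\le\nu$.

**The iterate never retreats by more than $4\nu$.** A leftward step has length at most $2\gamma(m_t)_+/\sqrt v$. When $x_t$ lies on a tread, $m_t\le\beta m_{t-1}$. Thus one step, together with the consecutive steps that follow it from points of a tread, moves left by at most
$$\frac{2\gamma\nu}{(1-\beta)\sqrt v}<\nu,$$
because $\gamma\le\sqrt{\ell/T}\to0$. No tread can therefore be crossed from right to left. Every interval of length $4\nu$ contains a tread, which proves the claim.

**Each shock advances the iterate by at least $10\nu$.** At the $j$-th nonzero draw,
$$m_t\le\nu-(1-\beta)P_j\le-\tfrac12(1-\beta)P_j,\qquad D_t\le\sqrt T(\epsilon+\sqrt v+\nu+1)+2P_j\le3P_j.$$
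So the step is at least $(1-\beta)\eta/6=10\nu$.

After $n$ shocks the iterate is at least $n(10\nu-4\nu)=R$. The hill is climbable, and Theorem 4 follows. ∎
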